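# Coreset selection can trap quantum compilers, and two ancilla qubits provably prevent it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset selection lowers the cost of training a quantum model by replacing the data with a weighted subset. It also replaces the loss landscape. We ask whether this can make training fail, and we answer the question for quantum compiling with a fully expressive circuit. Greedy $k$-center selection can turn a landscape without spurious local minima into one that has them, at arbitrarily small covering radius. One ancilla qubit does not prevent this. An ancilla of dimension three, and hence a pair of qubits, removes all spurious local minima for every target unitary, every set of pure training states and every choice of weights. For arbitrary pure labels and ancilla dimension $r\ge4$, the loss at every local minimum is at most $\big(\frac{r+1}{r-3}\big)^2$ times that of the best unitary, and this constant is optimal for every $r$. Earlier general guarantees required a number of ancilla qubits growing linearly with the system size.

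## 1 Introduction

Quantum compiling can be posed as supervised learning: a circuit is trained to send given input states to their images under a target unitary [2, 3]. Huang, Wang, Du and Yuan [1] proposed to accelerate this and other learning tasks by training on a weighted coreset, chosen by the greedy $k$-center rule.

Their generalization bounds assume that the loss on the coreset has been driven to zero. The loss is not convex, however, and pruning changes it. Even if the pruned loss has the right global minima, it may acquire local minima that the original loss did not have.

Local minima are usually attributed to a shortage of parameters [4], and overparametrization is the usual remedy [5]. It cannot remove minima that are caused by the data and already exist on the unitary group. Optimizing over all channels does remove them [8], but needs $2n$ ancilla qubits for an $n$-qubit system. This leads to our question: *can coreset selection create traps for a quantum compiler, and how large an ancilla makes every selection safe?*

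We determine the answer exactly. Let $r$ be the ancilla dimension, so that $r=1$ is the ordinary compiler.

| Ancilla dimension | Labels produced by a unitary | Arbitrary labels: worst loss at a local minimum, relative to the best unitary |
|---|---|---|
| $r=1,2$ | greedy selection can create traps | unbounded |
| $r=3$ | no traps | unbounded |
| $r\ge4$ | no traps | exactly $\big(\frac{r+1}{r-3}\big)^2$ |

The upper bounds come from a stability inequality that compares a channel with its own second iterate. The lower bounds come from datasets that encode the contact geometry of the ancilla's unit sphere. We also show that a different selection rule removes all traps without any ancilla.

## 2 Related works

Two bodies of work are close to ours.

**Landscapes of quantum models.** Optimizing one expectation value over the unitary group has no traps [6]. Ge, Cheng, Zhang and Wu [7] showed that sums of several such terms can have them. Over all channels, fidelity maximization is a semidefinite program [9], and its parametrization by isometries has no traps when $r=d^2$, where $d$ is the system dimension [8]. The general theory of low-rank factorizations [10] reduces this to $r$ of order $d$, for generic costs. For compiling we obtain $r=3$ with no genericity assumption, and we show that it cannot be lowered.

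**Synchronization and low-rank relaxations.** Coupled phases on a ring have stable twisted states [15]. These disappear on higher-dimensional spheres for every connected graph [11]. McRae and Boumal [12] treated orthogonal and unitary synchronization. In the unitary case with exact data, they showed that enlarging the dimension by a factor $3/2$ suffices. Additive errors of order $1/r$ are known for MaxCut-type programs [13], and overparametrization also helps in phase retrieval [14]. Averaging the Hessian over directions that point toward a solution is an idea from this literature.

The compiling loss is more general than phase synchronization on a graph, because the training states need not single out any basis. Its behavior differs too, since doubling the dimension is no longer enough. Our bound for arbitrary labels is multiplicative and involves no spectral gap.

The lower bound uses the spectrum of the tangential Cauchy–Riemann operator, due to Folland [16]. It is also known that $d$ suitably overlapping states determine a unitary [17]. The new part of Theorem 4 is the absence of traps.

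## 3 Preliminaries

This section fixes the model, the landscape terminology and the selection rule. Inner products are antilinear in the first argument.

### 3.1 Quantum compiling with an ancilla

A weighted training set is a finite family $\mathcal S=\{(\psi_j,\phi_j,\gamma_j)\}$ of unit inputs $\psi_j\in\mathbb C^d$, unit labels $\phi_j\in\mathbb C^d$ and weights $\gamma_j>0$.

A circuit with a clean $r$-dimensional ancilla implements an isometry $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$. Let $\mathcal V_r$ be the manifold of these isometries. Discarding the ancilla gives a channel $\Phi_V$, whose empirical risk is

$$
R(V)=\frac{\sum_j\gamma_j\ell_j(V)}{\sum_j\gamma_j},\qquad 
\ell_j(V)=1-\langle\phi_j,\Phi_V(\psi_j\psi_j^\dagger)\phi_j\rangle=\big\|\big((I-\phi_j\phi_j^\dagger)\otimes I\big)V\psi_j\big\|^2 .\tag{1}
$$

For $r=1$, this is the squared trace distance used in [1]. Let $R^\star$ be the least risk of a unitary on $\mathbb C^d$. The set is *realizable* if $R^\star=0$.

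Suppose $\phi_j=U\psi_j$ and $R(V)=0$. Then $V\psi_j=U\psi_j\otimes\lambda_j$ for unit vectors $\lambda_j$. Since $V$ preserves inner products,

$$\langle\psi_j,\psi_k\rangle\ne0\ \Longrightarrow\ \lambda_j=\lambda_k.\tag{2}$$

If the inputs span $\mathbb C^d$ and are connected by nonzero overlaps, the zeros of $R$ are therefore exactly the maps $U\otimes\lambda$. The ancilla then decouples at the optimum.

### 3.2 Loss landscapes

**Definition 1 (Traps).** A point is *stable* if the gradient vanishes there and the Hessian is positive semidefinite. A *trap* is a local minimum that is not global. A loss is *trap-free* if all its stable points are global minima.

Every local minimum is stable, and second-order methods find approximately stable points from any initialization [18]. We work directly on $\mathcal V_r$. For a parametrized circuit $V(\theta)$, a stable parameter value gives a stable point of $\mathcal V_r$ whenever the differential of $\theta\mapsto V(\theta)$ is surjective there.

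### 3.3 Greedy $k$-center coresets

We use Algorithm 1 of [1] with a single class and the trace distance between inputs. It picks a uniformly random example, and then repeatedly adds the example farthest from those already chosen, until there are $N_c$ centers. Let $\delta_c$ be the resulting covering radius. The weight of a center is the number of examples within distance $\delta_c$ of it. Examples may be repeated in the data.

## 4 Coreset selection for quantum compilers

We consider two ways of protecting the training. The first changes the model and allows any selection rule.

> **Algorithm 1: Ancilla-assisted compiling on a coreset.**
> 1. Select any weighted subset of the data.
> 2. Attach an ancilla of dimension $r\ge3$.
> 3. Find a stable point $V\in\mathcal V_r$ of the subset's risk, and return $\Phi_V$.

The second keeps the unitary model and changes the selection rule.

> **Algorithm 2: Trap-free selection.**
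> 1. Set $F=\{0\}$.
> 2. Choose an input $\psi_j\notin F$, not orthogonal to $F$ if possible.
> 3. Keep this example with a sufficiently small positive weight, depending on the examples and weights chosen so far. Replace $F$ by $F+\mathbb C\psi_j$.
> 4. Repeat steps 2 and 3 until $F$ contains every input.

## 5 Trainability of quantum compilers under coreset selection

Our first result holds for every weighted set, and hence for every coreset.

**Theorem 1 (Risk at stable points).** *Let $V\in\mathcal V_r$ be a stable point of (1).*

1. *If $r\ge4$, then $R(V)\le\big(\frac{r+1}{r-3}\big)^2R^\star$.*
2. *If $r=3$, then $R(V)\le2(R^\star)^{1/3}$.*
3. *If the set is realizable, then $R(V)\le\frac12$ for $r=1$, $R(V)\le\frac14$ for $r=2$, and $R(V)=0$ for $r\ge3$.*

To see the mechanism, take the identity as the target. Stability forces the risk of $\Phi_V\circ\Phi_V$ to be at least $r+1$ times that of $\Phi_V$. Applying a channel twice at most doubles the Bures angle, so it multiplies a positive risk by less than four. These statements conflict once $r\ge3$.

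Neither the threshold nor the constant can be improved.

**Theorem 2 (Optimality).** *For $r\in\{1,2\}$, some realizable weighted set has a trap in $\mathcal V_r$. For $r=3$ and any $\rho>0$, and for $r\ge4$ and any $0<\rho<\big(\frac{r+1}{r-3}\big)^2$, some weighted set has a local minimum $V\in\mathcal V_r$ with $R(V)>\rho R^\star$. In all cases $d$ can be a power of two.*

With two, three and four ancilla qubits, the worst-case ratios are thus $25$, $3.24$ and about $1.71$. A ratio of $1+\varepsilon$ takes $\log_2(1/\varepsilon)+O(1)$ ancilla qubits, independently of the system size.

Next we show that below the threshold, pruning itself can be the cause of the traps.

**Theorem 3 (Greedy selection creates traps).** *Let $r\in\{1,2\}$ and $\delta>0$. There are an unweighted realizable dataset, trap-free on $\mathcal V_r$, and a size $N_c$ with the following property. With probability at least $1-\delta$, the greedy coreset of size $N_c$ has covering radius at most $\delta$, has the same global minimizers as the full dataset, and has a trap.*

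The discarded examples are near-duplicates of a center. They are redundant for identifying the target, but they supply the coupling that destabilizes the bad minima.

Selection can also have the opposite effect.

**Theorem 4 (Trap-free coresets).** *For every realizable dataset, Algorithm 2 returns at most $d$ weighted examples whose risk is trap-free on $\mathrm U(d)$ and has the same global minimizers as the full risk.*

The proof gives no lower bound on these weights, so the resulting problem may be badly conditioned. Algorithm 1 needs no reweighting.

## 6 An exactly solvable example

The bound $\frac12$ in Theorem 1 is optimal. Let the target be the identity, and give equal weights to the $3d$ inputs

$$(e_j+e^{2\pi is/3}e_{j+1})/\sqrt2,\qquad j\in\mathbb Z_d,\quad s=0,1,2,$$

where $e_j$ is the standard basis. Averaging over $s$ gives, for a unitary $W$,

$$1-R(W)=\frac1{4d}\sum_j\big(|W_{jj}+W_{j+1,j+1}|^2+|W_{j,j+1}|^2+|W_{j+1,j}|^2\big).$$

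Take the twisted state $\Lambda=\mathrm{diag}(e^{ij\varphi})$, where $\varphi\in(0,\pi/2)$ is a multiple of $2\pi/d$. For traceless Hermitian $H$, expansion yields

$$4d\,[R(\Lambda e^{iH})-R(\Lambda)]\ge\cos\varphi\sum_j(H_{j+1,j+1}-H_{jj})^2+(1+2\cos\varphi)\sum_{j\ne k}|H_{jk}|^2-O(\|H\|^3).$$

Global phases do not affect $R$, so $\Lambda$ is a trap. Its risk $\sin^2(\varphi/2)$ can be made arbitrarily close to $\frac12$ by taking $d$ large. Since $\mathrm{tr}\,\Lambda=0$, its risk on Haar-random test states is $d/(d+1)$, the largest possible value.

## 7 Discussion

Preserving the optimum and preserving trainability are different requirements on a coreset. For compiling, even an arbitrarily fine cover can meet the first and fail the second. Two ancilla qubits guarantee the absence of traps for every selection rule, and one does not.

These results concern traps caused by the data. Full expressivity takes order $rd^2$ parameters, so they do not address shallow circuits or barren plateaus. The examples for $r\ge2$ are worst-case constructions with small loss, and we have not bounded their dimension. The smallest system on which one ancilla qubit fails remains unknown, as does the largest possible risk of such a trap.

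## A Appendix

The tangent vectors to $\mathcal V_r$ at $V$ are the matrices $T$ for which $V^\dagger T$ is anti-Hermitian. Each defines an isometry

$$V[T]=(V+T)(I+T^\dagger T)^{-1/2}=V+T-\tfrac12VT^\dagger T+O(\|T\|^3).\tag{3}$$

For a linear map $X:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$, define the blocks $X_{kj}\in\mathbb C^r$ by $Xe_j=\sum_ke_k\otimes X_{kj}$. Let $\mathbb S$ be the unit sphere of $\mathbb C^r$.

### A.1 Proof of Theorem 1

Normalize the weights to sum to one. By (1), $R(V)=\mathcal R(V,V)$ for a positive semidefinite Hermitian form $\mathcal R$ on $dr\times d$ matrices. By (3), stability implies

$$\mathcal R(T,T)\ge\mathrm{Re}\,\mathcal R(V,VT^\dagger T)\quad\text{for every tangent }T.\tag{4}$$

Let $U$ be a unitary of risk $R^\star$. For $a=1,\dots,r$, set

$$Z_a=U\otimes|a\rangle,\qquad Y_a=VZ_a^\dagger V.$$

Both $Z_a-Y_a$ and $i(Z_a+Y_a)$ are tangent at $V$. Also $Z_a^\dagger Z_a=I$, and $\sum_aY_a^\dagger Y_a=I$ because $\sum_aZ_aZ_a^\dagger=I$. Sum (4) over these $2r$ directions. The cross terms cancel, leaving

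$$rR^\star+\sum_a\mathcal R(Y_a,Y_a)\ge(r+1)R(V).\tag{5}$$

Since $Y_a=VU^\dagger(I\otimes\langle a|)V$, the sum in (5) is the risk of the channel $\Psi(X)=\Phi_V(U^\dagger\Phi_V(X)U)$.

The Bures angle $\Theta$ is a metric on states with values in $[0,\pi/2]$, and channels do not increase it [19]. For pure $\phi$, it satisfies $\sin^2\Theta(\sigma,\phi)=1-\langle\phi,\sigma\phi\rangle$. Identify unit vectors with pure states. For an example $(\psi,\phi)$, put $\alpha=\Theta(\Phi_V(\psi),\phi)$ and $\beta=\Theta(U\psi,\phi)$. Then

$$\Theta(\Psi(\psi),\phi)\le\Theta(\Psi(\psi),\Phi_V(\psi))+\alpha\le\Theta(\Phi_V(\psi),U\psi)+\alpha\le2\alpha+\beta.$$

Let $g(t)=4t(1-t)$ for $t\le\frac12$, and $g(t)=1$ otherwise. It follows that

$$\sin\Theta(\Psi(\psi),\phi)\le\sin\min\{2\alpha,\pi/2\}+\sin\beta=\sqrt{g(\sin^2\alpha)}+\sin\beta.$$

The function $g$ is concave. Writing $R=R(V)$, the inequalities of Minkowski and Jensen turn (5) into

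$$(r+1)R\le rR^\star+\big(\sqrt{g(R)}+\sqrt{R^\star}\big)^2.\tag{6}$$

Using $g(R)\le4R$ in (6) gives

$$\big(\sqrt R+\sqrt{R^\star}\big)\big((r-3)\sqrt R-(r+1)\sqrt{R^\star}\big)\le0,$$

which proves part 1.

For part 2, we may assume $R\ge R^\star$. Since $4t-g(t)\ge3t^2$ on $[0,1]$, (6) gives $3R^2\le4R^\star+4\sqrt{RR^\star}\le8\sqrt{RR^\star}$. Hence $R^3\le8R^\star$.

If $R^\star=0$, then (6) reads $(r+1)R\le g(R)$, which gives part 3. ∎

### A.2 Proof of Theorem 2

A *spin energy* is a function on $\mathbb S^d$ of the form

$$E(\lambda)=\sum_{j\ne k}\Big(a_{jk}\,|1-\langle\lambda_j,\lambda_k\rangle|^2+b_{jk}\,|\lambda_k-\lambda_j|^2+b'_{jk}\,|\lambda_k-\omega\lambda_j|^2\Big),\tag{7}$$

with nonnegative coefficients and $|\omega|=1$. It is invariant under a common rotation of the spins by $\mathrm U(r)$. Let $E_{\rm const}$ be its value when all spins agree. Call $\lambda^*$ *locked* if $E>E(\lambda^*)$ near the orbit of $\lambda^*$, except on the orbit itself.

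Put $A_{jk}=\sqrt{(a_{jk}+a_{kj})/2}$. We associate with $E$ a training set $\mathcal T_\epsilon$ containing the following examples, omitting those of weight zero:

- *Heavy examples:* $\psi_j=\phi_j\propto e_j+\epsilon\sum_{k\ne j}A_{jk}e_k$, of weight $1$.
- *Light examples:* the input $(e_j+e_k)/\sqrt2$, labelled by itself with weight $4\epsilon^2b_{jk}$, and labelled by $(e_j+\omega e_k)/\sqrt2$ with weight $4\epsilon^2b'_{jk}$.

Let $f_\epsilon$ be its unnormalized risk, the numerator in (1). The identity unitary has value $\epsilon^2E_{\rm const}$.

**Lemma 1.** *Let $\lambda^*$ be locked and let $\tau>0$. There is $\eta_0>0$ such that, for all small $\epsilon>0$, $f_\epsilon$ has a local minimum on $\mathcal V_r$ of value at least $\epsilon^2(E(\lambda^*)-\tau)$, even after each weight is multiplied by an arbitrary factor in $[1,1+\eta_0]$.*

*Proof.* Let $\mathcal Z$ be the submanifold of isometries $V_\lambda:e_j\mapsto e_j\otimes\lambda_j$. Its normal space in $\mathcal V_r$ consists of the matrices $Y$ with

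$$Y_{jj}=0,\qquad\langle\lambda_k,Y_{kj}\rangle+\langle Y_{jk},\lambda_j\rangle=0.$$

The map $(\lambda,Y)\mapsto V_\lambda[Y]$ parametrizes a tubular neighborhood of $\mathcal Z$. For $V=V_\lambda[\epsilon Y]$ with $Y$ bounded,

$$V\psi_j-\psi_j\otimes\lambda_j=\epsilon\sum_{k\ne j}e_k\otimes X_{kj}+O(\epsilon^2),\qquad X_{kj}=Y_{kj}+A_{jk}(\lambda_k-\lambda_j).$$

Hence the heavy examples contribute $\epsilon^2\sum_{j\ne k}|X_{kj}|^2+O(\epsilon^3)$. The light examples contribute $\epsilon^2$ times the last two sums in (7), up to $O(\epsilon^3)$.

In terms of $X$, the constraint on $Y$ is

$$\langle\lambda_k,X_{kj}\rangle+\langle X_{jk},\lambda_j\rangle=2A_{jk}(1-\langle\lambda_k,\lambda_j\rangle).$$

Under this constraint, the least value of $|X_{kj}|^2+|X_{jk}|^2$ is $2A_{jk}^2|1-\langle\lambda_j,\lambda_k\rangle|^2$. Therefore, uniformly for bounded $Y$,

$$\epsilon^{-2}f_\epsilon(V_\lambda[\epsilon Y])\longrightarrow G(\lambda,Y)=E(\lambda)+\|Y-Y(\lambda)\|_F^2,$$

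where the minimizer $Y(\lambda)$ is continuous in $\lambda$.

Let $\mathcal N$ consist of the pairs with $\lambda$ in a small closed neighborhood of the orbit of $\lambda^*$ and $\|Y-Y(\lambda)\|_F\le1$. The minimum of $G$ on $\mathcal N$ is $E(\lambda^*)$, and its minimum on $\partial\mathcal N$ is strictly larger. Choose $\eta_0$ so that the latter exceeds $(1+\eta_0)E(\lambda^*)$. The reweighted risk lies between $f_\epsilon$ and $(1+\eta_0)f_\epsilon$. For small $\epsilon$, its minimum over $\mathcal N$ is thus interior and has the stated size. ∎

**Lemma 2.** *Let $r\ge2$, $\tau>0$ and $0\le\kappa<\frac12$, and assume $\kappa>\frac{r-3}{2(r-1)}$. There is a spin energy with a locked configuration $\lambda^*$ such that*

$$E(\lambda^*)>(1-\kappa)^2-\tau,\qquad E_{\rm const}\le\kappa^2 .$$

*Moreover, $d$ is a power of two, the pairs with $b_{jk}>0$ form a connected graph, and $\omega=1$ if $\kappa=0$.*

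*Proof.* We first index the spins by $\mathbb S$ itself and show that the identity map is stable. We then discretize. Integrals and $L^2$ norms refer to the uniform probability measure on $\mathbb S$.

**Step 1: the continuous energy.** Write $c=\langle x,y\rangle$. For positive integers $\nu,m$ and small $h>0$, define the nonnegative polynomial kernels

$$K_0\propto(1+\mathrm{Re}\,c)^\nu,\qquad K_1\propto(4-|c-e^{ih}|^2)^m,\qquad K_2\propto(4-|c-\cos h|^2)^m,$$

each with integral one on $\mathbb S\times\mathbb S$. As $m\to\infty$, the last two converge weakly to $\mathrm U(r)$-invariant measures. The limit of $K_1$ is carried by the pairs $y=e^{ih}x$. The limit of $K_2$ is carried by the pairs $y=x\cos h+v\sin h$, where $v$ is a uniform unit vector with $\langle x,v\rangle=0$.

By the Funk–Hecke formula, $K_0$ acts on spherical harmonics of degree $n$ with eigenvalue

$$\beta_n=\prod_{t=0}^{n-1}\frac{\nu-t}{\nu+2r-1+t}.$$

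Thus $\beta_n<\beta_1$ for $n\ge2$, and $\beta_n=0$ for $n>\nu$. The hypothesis on $\kappa$ says that

$$\sigma:=\frac{3-2\kappa}{r}-(1-2\kappa)>0.$$

Fix $\nu$ so large that $2(1-\beta_1)<\min\{\sigma,\frac12\}$. With $\omega=e^{i\kappa h}$ and a constant $L>0$ to be chosen, set

$$\mathcal E(\lambda)=\iint\Big(K_0|\lambda(y)-\lambda(x)|^2+\frac{K_1}{h^2}|\lambda(y)-\omega\lambda(x)|^2+\frac{LK_2}{h^2}|1-\langle\lambda(x),\lambda(y)\rangle|^2\Big).$$

The gradient of $\mathcal E$ at the identity map is an equivariant tangent field, so it is a constant multiple of $ix$. It vanishes, because $\mathcal E$ is invariant under a global phase.

**Step 2: the second variation.** Let $u$ be a tangent field, meaning that $\mathrm{Re}\langle x,u(x)\rangle=0$. For $\lambda(x)=(x+su(x))/|x+su(x)|$, we have $\langle\lambda(x),\lambda(y)\rangle=c+sc_1+s^2c_2+O(s^3)$, where

$$c_1=\langle u(x),y\rangle+\langle x,u(y)\rangle,\qquad c_2=\langle u(x),u(y)\rangle-\tfrac12cN,\qquad N=|u(x)|^2+|u(y)|^2.$$

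Let $u^{(n)}$ be the component of $u$ in spherical harmonics of degree $n$. The coefficient of $s^2$ in $\mathcal E$ is $Q=Q_0+Q_1+LQ_2$, where

$$
\begin{aligned}
Q_0(u)&=2\sum_n(\beta_1-\beta_n)\|u^{(n)}\|^2,\\
Q_1(u)&=h^{-2}\iint K_1\big(|u(y)-\omega u(x)|^2-\tfrac12|y-\omega x|^2N\big),\\
Q_2(u)&=h^{-2}\iint K_2\big(|c_1|^2-2\,\mathrm{Re}[(1-\bar c)c_2]\big).
\end{aligned}
$$

Every rotation of the identity map is critical. Hence the space $\mathcal K=\{x\mapsto Bx:B^\dagger=-B\}$ lies in the kernel of $Q$.

Below, "the limit" means $m\to\infty$ followed by $h\to0$. The pointwise bounds $2\,\mathrm{Re}\,c_2\le(1-\mathrm{Re}\,c)N$ and $|c_2|\le N$, together with invariance of the kernels, give

$$Q_1(u)\ge-\alpha_1\|u\|^2,\qquad Q_2(u)\ge-\alpha_2\|u\|^2\tag{8}$$

for all $u$. Here, in the limit,

$$\alpha_1=h^{-2}\!\iint K_1|y-\omega x|^2\to(1-\kappa)^2,\qquad\alpha_2=2h^{-2}\!\iint K_2\big((1-\mathrm{Re}\,c)^2+2|\mathrm{Im}\,c|\big)\to0.$$

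Now fix a polynomial tangent field $u$. Decompose it by charge as $u=\sum_lu_l$, where $u_l(e^{it}x)=e^{ilt}u_l(x)$. In the limit,

$$Q_1(u)\to\bar Q_1(u)=\sum_l\big[(l-\kappa)^2-(1-\kappa)^2\big]\|u_l\|^2.\tag{9}$$

Also write $u=i\theta x+\zeta$, with $\theta$ real and $\langle x,\zeta\rangle=0$. We call these its vertical and horizontal parts. For a scalar function $H$, define

$$DH=(I-xx^\dagger)\,\partial_{\bar x}H,\qquad JH=Hx+DH.$$

Both depend only on the values of $H$ on $\mathbb S$. For $y=x\cos h+v\sin h$, differentiating $\langle x,u\rangle=i\theta$ along $v$ gives

$$c_1=ih\big(\partial_v\theta-2\,\mathrm{Im}\langle v,\zeta\rangle\big)+O(h^2)=2ih\,\mathrm{Re}\langle v,D\theta+i\zeta\rangle+O(h^2).$$

For these pairs $(1-\bar c)c_2=O(h^3)$. Averaging over $v$, we obtain

$$Q_2(u)\to\bar Q_2(u)=\frac2{r-1}\|u-iJ\theta\|^2.\tag{10}$$

The fields with $u=iJ\theta$ are the *contact fields* of the sphere. A large $L$ penalizes all other fields.

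**Step 3: positivity on contact fields.** Let $\mathcal H_{p,q}$ be the space of harmonic polynomials of degree $p$ in $x$ and $q$ in $\bar x$. These spaces are inequivalent irreducible representations of $\mathrm U(r)$, and they span the polynomials on $\mathbb S$ [16]. Their images under the equivariant map $J$ are therefore orthogonal.

For $H\in\mathcal H_{p,q}$, Euler's identity gives $\langle x,\partial_{\bar x}H\rangle=qH$. Integration by parts against $e^{-|x|^2}$, followed by a passage to polar coordinates, gives $\|\partial_{\bar x}H\|^2=q(p+q+r-1)\|H\|^2$. Hence

$$\|JH\|^2=\big(1+q(p+r-1)\big)\|H\|^2.\tag{11}$$

Let $u=iJ\theta$ be a polynomial contact field. The map $J$ raises the charge by one, so $u_{l+1}=iJ\theta_l$. Write $\theta_1=\sum_qH_q$ with $H_q\in\mathcal H_{q+1,q}$. Since $\theta$ is real, $\theta_{-1}=\sum_q\bar H_q$. By (11),

$$\|u_2\|^2=\sum_q\big(1+q(q+r)\big)\|H_q\|^2,\qquad\|u_0\|^2=\sum_q\big(r+q(q+r)\big)\|H_q\|^2.$$

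Consequently $\|u_0\|^2\le r\|u_2\|^2$.

The only negative coefficient in (9) is $-(1-2\kappa)$, at $l=0$. The coefficient at $l=2$ is $3-2\kappa$. Constants have charge zero, so $\bar Q_1(u)\ge\sigma\|u_0\|^2\ge\sigma\|u^{(0)}\|^2$. Thus

$$Q_0(u)+\bar Q_1(u)\ge\big(\sigma-2(1-\beta_1)\big)\|u^{(0)}\|^2+2\sum_{n\ge2}(\beta_1-\beta_n)\|u^{(n)}\|^2.$$

The right side is positive unless $u=Bx+B'\bar x$ for some matrices $B,B'$. In that case $u_3=0$, so $\theta_2=0$ and $\theta_{-2}=0$, and therefore $B'\bar x=u_{-1}=0$. Tangency then forces $u\in\mathcal K$. Hence $Q_0+\bar Q_1$ is positive on polynomial contact fields outside $\mathcal K$.

**Step 4: positivity on all fields.** The group $\mathrm U(r)$ acts on square-integrable tangent fields by $(gu)(x)=g\,u(g^{-1}x)$. By Frobenius reciprocity, its isotypic components are finite-dimensional. They consist of polynomial fields, since such fields are dense. Distinct components are orthogonal for the bounded invariant form $Q$.

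Let $\mathcal F$ be a finite sum of isotypic components containing the tangential parts of all polynomial maps of degree at most $\nu$. It contains $\mathcal K$ and does not depend on $L,h,m$.

On the finite-dimensional space $\mathcal F\cap\mathcal K^\perp$, the form $\bar Q_2$ is nonnegative. By Step 3, $Q_0+\bar Q_1$ is positive definite on its null space. By compactness of the unit sphere, we can fix $L$ so that $Q_0+\bar Q_1+L\bar Q_2$ is positive definite on $\mathcal F\cap\mathcal K^\perp$. By (9) and (10), so is $Q$, once $h$ is small and $m$ is then large.

If $u\perp\mathcal F$, then $u^{(n)}=0$ for $n\le\nu$, and (8) gives

$$Q(u)\ge(2\beta_1-\alpha_1-L\alpha_2)\|u\|^2.\tag{12}$$

This constant exceeds $\frac12$ in the limit. Fix $h$ and $m$ so that both positivity statements hold and $\alpha_1>(1-\kappa)^2-\tau$. Then $Q\ge0$, with null space exactly $\mathcal K$. Moreover, $\mathcal E(\mathrm{id})\ge\alpha_1$, and constant maps have energy $h^{-2}|1-\omega|^2\le\kappa^2$.

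**Step 5: discretization.** Separating the terms that involve one point from those that involve two, write

$$Q(u)=\int P_x(u(x))+\iint C_{x,y}(u(x),u(y)),$$

where $P_x$ is quadratic, $C_{x,y}$ is real bilinear, and their coefficients are polynomials in $x,y$. Invariance gives $P_x(i\theta x+\zeta)=P'\theta^2+P''|\zeta|^2$. Applying the pointwise bounds behind (8) with $u(x)=0$ or $u(y)=0$ shows that $P'$ and $P''$ are at least the constant in (12). In particular, they are positive.

Let $D_0\ge1$ bound the degrees of the coefficients of $C$. Let $\mathcal G$ be spanned by the vertical parts and the horizontal parts of all polynomial maps of degree at most $D_0$. By Carathéodory's theorem, there are points $x_1,\dots,x_d\in\mathbb S$ and weights $\mu_j>0$ that integrate exactly all polynomials up to any prescribed degree. Prescribe a degree large enough for the integrals defining $\mathcal E$ at the identity and at constants, its gradient at the identity, $P_x$, and $Q$ on $\mathcal G$. By splitting points into repeated copies, we can make $d$ a power of two and $\sum_j\mu_j^2$ arbitrarily small.

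Replace the integrals in $\mathcal E$ by these weighted sums, and put $\lambda_j^*=x_j$. The energies of $\lambda^*$ and of the constants are unchanged, and $\lambda^*$ is critical.

Write a discrete tangent field as $v+w$, where $v\in\mathcal G$ and $w$ is orthogonal to $\mathcal G$ in the real inner product with weights $\mu_j$. All terms of the $C$-sum involving $w$ vanish. So does the cross term in the $P$-sum, because $\mathcal G$ contains the vertical and horizontal parts of $v$. The discrete second variation is therefore

$$Q(v)+\sum_j\mu_jP_{x_j}(w_j).$$

It is nonnegative and vanishes only on $\mathcal K$, which is the tangent space of the orbit. Hence $\lambda^*$ is locked.

The terms with $j=k$ form a nonnegative constant of order $\sum_j\mu_j^2$. Dropping them gives an energy of the form (7) with the stated bounds. Finally, $K_0(x_j,x_k)>0$ unless $x_k=-x_j$, and the points span $\mathbb C^r$. So the pairs with $b_{jk}>0$ form a connected graph. ∎

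*Proof of Theorem 2.* For $r=1$, take $E=\sum_{j\in\mathbb Z_8}|\lambda_{j+1}-\lambda_j|^2$ and $\lambda_j^*=e^{i\pi j/4}$. This configuration is critical. Its second variation in the phases is $\cos(\pi/4)\sum_j(\theta_{j+1}-\theta_j)^2$, so it is locked. For $r=2$, use Lemma 2 with $\kappa=0$. In both cases $\mathcal T_\epsilon$ is realizable, and Lemma 1 with small $\tau$ gives a local minimum of positive risk.

For $r\ge3$, the two lemmas give a local minimum with

$$R(V)\ge\frac{(1-\kappa)^2-2\tau}{\kappa^2}\,R^\star\qquad\text{and}\qquad R(V)>0.$$

Let $\tau\to0$ and let $\kappa$ decrease to $\frac{r-3}{2(r-1)}$. The factor tends to infinity for $r=3$, and to $\big(\frac{r+1}{r-3}\big)^2$ for $r\ge4$. ∎

### A.3 Proof of Theorem 3

Call a smooth function $f\ge0$ on a compact manifold *regular* if all its stable points are zeros, and its zeros form a submanifold along which the normal Hessian is positive definite.

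**Lemma 3.** *Let $f$ be regular with zero set $Z$.*

1. *If $\tilde f\ge0$ vanishes on $Z$ and is sufficiently close to $f$ in $C^2$, then all stable points of $\tilde f$ lie in $Z$.*
2. *If $g\ge0$ is smooth and $g|_Z$ is regular with zero set $Z'$, then $f+\eta g$ is regular with zero set $Z'$ for all small $\eta>0$.*

*Proof.* Limits of stable points under $C^2$ convergence are stable. In part 1, the stable points of $\tilde f$ are therefore near $Z$. There $\tilde f$ is strictly convex along normal geodesics and minimal on $Z$, so it has no other critical points.

For part 2, suppose that $x_\eta\notin Z'$ are stable points converging to $x_0$ along a sequence $\eta\to0$. Then $x_0\in Z$. The Morse–Bott lemma gives coordinates $(y,z)$ near $x_0$ in which $f=|y|^2$. Stability gives $\partial_zg(x_\eta)=0$ and $\partial_z^2g(x_\eta)\succeq0$. Hence $x_0$ is stable for $g|_Z$, and $x_0\in Z'$.

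Choose $z=(s,z')$ so that $g(0,s,z')=|s|^2$. Since $g\ge0$ vanishes on $Z'$, its gradient vanishes there too. Thus $|\partial_yg|\le C(|y|+|s|)$ and $|\partial_sg-2s|\le C|y|$. At $x_\eta$, criticality gives

$$2|y|\le C\eta(|y|+|s|),\qquad2|s|\le C|y|.$$

For small $\eta$ this forces $y=s=0$, a contradiction. Finally, on $Z'$ the Hessians of $f$ and $g$ are nonnegative, and their common kernel is the tangent space of $Z'$. ∎

**Lemma 4.** *The following functions are regular:*

1. *$1-|\sum_jp_j\lambda_j|^2$ on a product of copies of $\mathbb S$, for positive $p_j$ summing to one. Its zeros are the constant configurations.*
2. *$f_0(V)=d-\sum_j|V_{jj}|^2$ on $\mathcal V_r$. Its zero set is $\mathcal Z$.*

*Proof.* The first function is affine in each $\lambda_j\in\mathbb S$. Stability therefore forces $\sum_{k\ne j}p_k\lambda_k$ to be a nonnegative multiple of $\lambda_j$. Then $\sum_kp_k\lambda_k$ is a positive multiple of every $\lambda_j$, so the spins agree. Nondegeneracy follows from the equivalent expression $\frac12\sum_{j,k}p_jp_k|\lambda_j-\lambda_k|^2$.

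For the second function, let $V$ be stable, and let $M$ be obtained from $V$ by setting its off-diagonal blocks to zero. By (3), criticality means that $M=VH$ with $H$ Hermitian, and stability gives

$$\mathrm{tr}(HT^\dagger T)\ge\sum_j|T_{jj}|^2\quad\text{for every tangent }T.\tag{13}$$

The choices $T=iVvv^\dagger$ show that $H\succeq0$. Hence $H=(M^\dagger M)^{1/2}=\mathrm{diag}(|V_{jj}|)$. For each $j$, the equation $M=VH$ now shows that either $V_{jj}=0$ or $Ve_j\in e_j\otimes\mathbb C^r$.

Suppose $V_{jj}=0$. Put $\xi=e_j\otimes|1\rangle$, $\xi'=Ve_j$ and $T=(\xi\xi'^\dagger-\xi'\xi^\dagger)V$. Then $Te_k=0$ whenever $V_{kk}\ne0$, while $|T_{jj}|=1$. This contradicts (13), so $V\in\mathcal Z$. Nondegeneracy follows from $f_0=\sum_{j\ne k}|V_{kj}|^2$. ∎

*Proof of Theorem 3.* Assume $\delta<\frac14$, and take the realizable set $\mathcal T_\epsilon$ from the proof of Theorem 2, merging identical examples. Add the self-labelled state

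$$\chi=e_1\cos t+\frac{\sin t}{\sqrt{d-1}}\sum_{k\ge2}e_k$$

with weight $\eta$. Choose $t>0$ so small that $\sin t<\delta$ and $\cos t+\sin t/\sqrt{d-1}>1$.

At $\epsilon=0$, the unnormalized risk is $f_0+\eta\ell_\chi$. On $\mathcal Z$ we have $\ell_\chi=1-|\sum_j|\chi_j|^2\lambda_j|^2$. By Lemma 4 and Lemma 3(2), this risk is regular with zero set $\{I\otimes\lambda\}$, for a small rational $\eta<\min\{\delta,\eta_0\}$.

Now take $\epsilon>0$ small, and make the light weights rational by multiplying them by factors in $[1,1+\eta_0]$. By Lemma 3(1), the risk remains trap-free. Repeat the examples in proportion to their weights to obtain an unweighted dataset. Let $N_c$ be its number of distinct inputs other than $\chi$.

At $\epsilon=0$, those $N_c$ inputs have pairwise distances at least $1/\sqrt2$, and the distance from $\chi$ to $\psi_1$ is less than $\delta$. By the choice of $t$, every input other than $\psi_1$ and $\chi$ is strictly closer to $\chi$ than to $\psi_1$. These facts persist for small $\epsilon$, with $0.7$ in place of $1/\sqrt2$.

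The first center is $\chi$ with probability at most $\eta<\delta$. Otherwise, the greedy rule cannot choose $\chi$ before $\psi_1$. Once $\psi_1$ is chosen, every other unchosen distinct input is farther from the centers than $\chi$ is. The centers are therefore exactly the inputs of $\mathcal T_\epsilon$.

The covering radius is the distance from $\chi$ to $\psi_1$, and the weight of $\chi$ is added to $\psi_1$ alone. Up to a common scale, the coreset is thus $\mathcal T_\epsilon$ with weights multiplied by factors in $[1,1+\eta_0]$. By Lemma 1 it has a trap. Its inputs span $\mathbb C^d$ and are connected by nonzero overlaps, so by (2) its global minimizers are again the maps $I\otimes\lambda$. ∎

### A.4 Proof of Theorem 4

Multiplying by the inverse of the target, we may assume that the target is the identity.

Start a new block whenever Algorithm 2 chooses an input orthogonal to $F$. At such a moment, every input lies in $F$ or in $F^\perp$. Hence the blocks span mutually orthogonal spaces $F_1,\dots,F_s$, and the chosen inputs within a block are connected by nonzero overlaps. By (2), the zero set of the examples chosen so far is the group

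$$Z=\{\lambda_1I_{F_1}\oplus\dots\oplus\lambda_sI_{F_s}\oplus W:\ |\lambda_j|=1,\ W\in\mathrm U(F^\perp)\}.$$

At termination every input lies in a single $F_j$, so $Z$ is also the zero set of the full risk. The chosen inputs are linearly independent, so there are at most $d$ of them.

We show by induction that the accumulated loss is regular, starting from the zero function. By Lemma 3(2), it suffices to show that the loss of the next input $\psi$ is regular on $Z$. This loss is

$$1-\Big|\sum_{j\ge1}p_j\lambda_j+p_0z\Big|^2,\qquad z=\langle v,Wv\rangle.$$

Here $p_j$ and $p_0>0$ are the squared norms of the components of $\psi$ in $F_j$ and $F^\perp$, and $v$ is the normalized component in $F^\perp$.

Where $|z|<1$, the map $W\mapsto z$ is a submersion and the loss has negative definite Hessian in $z$. No such point is stable. Where $|z|=1$, multiplying $W$ by a phase rotates $z$, so Lemma 4(1) shows that every stable point is a zero.

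The zeros form the stabilizer of $\psi\psi^\dagger$ in $Z$. At a zero $V$, the second variation along $Ve^{tX}$ is $\frac12\|[X,\psi\psi^\dagger]\|_F^2$. It vanishes only when $X$ belongs to the Lie algebra of that stabilizer. This proves regularity and completes the induction. ∎
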